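\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Optimal Risk at Optimal Communication in\\ One-Shot Gradient-Free Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
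\maketitle

\begin{abstract}
{\bf Background:} Kumar et al.\ bound the risk of a one-shot, gradient-free federated estimator of the class posterior by $\mathcal{O}(1/\sqrt N)$, however the $N$ samples are divided among the $Q$ clients. Their kernel has rank one, and their inverse operator depends on the unknown input distribution.
{\bf Objectives:} Extend the guarantee to every bounded kernel, and find the least communication with which it can hold.
{\bf Methods:} Each client transmits the leading part of its sample operator and a short unbiased sketch of the rest. For the converse, we construct distributions under which the data of any single client are independent of the direction to be learned.
{\bf Results:} For every bounded kernel and every posterior of bounded kernel norm, risk $\mathcal{O}(1/\sqrt N)$ is attained with high probability, under arbitrary heterogeneity, with one message per client and $\mathcal{O}(N/\sqrt Q)$ bits per message on average. For all $Q$ between a constant and $N$, this number of bits is necessary up to a constant factor. Under spectral decay of order $\alpha$, the risk improves to $N^{-\alpha/(\alpha+1)}$, and the optimal message length is $N^{1/(\alpha+1)}(N/Q)^{1/(\alpha+1)}$ up to one logarithm. Summaries of bounded length, even if computed after the query is known, cannot guarantee risk of smaller order than $N^{-1/3}$ uniformly in $Q$.
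{\bf Conclusions:} Under heterogeneity, the one-shot cost of centralized accuracy is the product of the dimension that the federation can learn and the dimension that one client can learn.
\end{abstract}

\section{Introduction}
In one-shot federated learning, every client sends a single message, from which a server builds a predictor. Kumar et al.~\cite{kumar} proposed an operator-theoretic construction of this kind. They map the posterior $f(x)=\mathbb{P}(y_c=1\mid x)$ of class $c$ into a reproducing kernel Hilbert space (RKHS), estimate the image by a sum over the samples, and map the estimate back. A sum does not depend on who owns which sample, so their bound is unaffected by heterogeneity. The way back is easy for their kernel, because it has rank one. For a richer kernel, the operator to be inverted is itself unknown and spread over the clients. We determine how much of it has to be communicated.

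\subsection{Requirements}
We ask for four properties.
\textbf{R1 (General Kernel):} The method applies to every bounded kernel and needs no knowledge of the input distribution.
\textbf{R2 (Centralized Accuracy):} With high probability, it attains the rate of kernel ridge regression on the pooled data.
\textbf{R3 (Arbitrary Heterogeneity):} The owner of a sample may depend on inputs and labels in any way.
\textbf{R4 (Minimal Communication):} Every client sends one message, and the messages are as short as R1--R3 permit.

\subsection{State of the Art}
\subsubsection{The Operator-Theoretic Risk Bound}
For the kernel $\cK(x,x')=\Phi_c(x)\Phi_c(x')$ with $\Phi_c:\R^n\to[0,1]$, the main risk bound of \cite[Theorem 2]{kumar} states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
\|h-f\|_{L^2}^2\le\frac{1}{\|\Phi_c\|_{L^2}^4}\left(\frac{3}{\sqrt N}+\sqrt{\frac{8\log(1/\delta)}{N}}\right).
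\end{equation}
The estimator $h$ uses the population quantity $\|\Phi_c\|_{L^2}$. The bound also needs $f$ to be a multiple of $\Phi_c$ (Remark~\ref{rem:scope}).

\subsubsection{Distributed Kernel Regression and Sketching}
Optimal rates for pooled data are classical \cite{caponnetto}. Averaging local estimators preserves them if the clients are identically distributed and not too numerous \cite{zdw,lgz}. Under arbitrary heterogeneity, the standard one-shot method adds up local Gram matrices of random features \cite{fed3r}. About $D=\sqrt N$ features, up to a logarithm, give the rate $1/\sqrt N$ \cite{rudi}. A client then sends its $D\times D$ Gram matrix or its feature vectors, which takes about $\min\{N,N^{3/2}/Q\}$ numbers.

Huang et al.~\cite{huang} showed that sampling local eigenvectors saves a factor $\sqrt Q$, up to logarithms, when a sum of Gram matrices is needed within an additive spectral error. This is the closest precedent for our upper bound. Combined with random features, it leads to the order $N/\sqrt Q$ up to logarithmic factors.

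\subsubsection{Communication Lower Bounds}
For identically distributed clients in white noise or known-design models, the centralized rate requires about as many bits per client as there are coefficients to estimate \cite{zhu,szabo}. At the rate $1/\sqrt N$, this is $\sqrt N$ bits. A one-round lower bound quadratic in the dimension is known for minimizing a sum of quadratic functions \cite{arjevani}. It does not apply to prediction, where the data are random and the server may output any function.

\subsection{Research Gap}
For heterogeneous clients, these results leave a polynomial gap between about $\sqrt N$ and about $N/\sqrt Q$ bits. They also do not say whether the per-query scalar summaries of \cite{kumar} could achieve the rate $1/\sqrt N$ for a general kernel.

\subsection{Contributions}
\paragraph{Risk Bound for Every Bounded Kernel.}
Theorem~\ref{thm:risk} is an oracle inequality for a one-shot protocol satisfying R1--R3. It gives the rate $1/\sqrt N$ for every bounded kernel and faster rates under spectral decay. For the kernel of \cite{kumar}, it replaces \eqref{eq:source} by a bound of order $\log(2N/\delta)/(N\|\Phi_c\|_{L^2}^2)$ (Theorem~\ref{thm:rates}).

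\paragraph{Optimal Communication.}
The protocol reaches the rate $1/\sqrt N$ with $\mathcal{O}(N/\sqrt Q)$ bits per client, with no logarithmic factor. Theorem~\ref{thm:optimal} proves that every one-shot protocol needs this many. It also determines the cost, up to one logarithm, for every polynomial spectral decay.

\paragraph{Limits of Short Summaries.}
Theorem~\ref{thm:short} shows that polynomially shorter messages force polynomially larger risk. It also covers messages that depend on the query.

\subsection{The Proposed Framework}
The clients map their inputs to shared random features (Step 1). Each client compresses its Gram matrix to a rank chosen from its own spectrum (Step 2) and quantizes the result (Step 3). The server solves one linear system (Step 4). We then count the bits (Step 5) and prove that they are necessary (Step 6).

\subsection{Novelty}
Several ingredients are borrowed. Sketching the Gram matrix but not the label correlations is the Hessian sketch of \cite{pilanci}. Keeping the top of a spectrum and randomizing the rest appears in \cite{huang,hutch}. Subtractive dithering is classical \cite{gray}. Our converse uses the van Trees method \cite{gill}, together with the bound on the information in a quantized sample from \cite{barnes}.

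To our knowledge, the following are new: the rank rule \eqref{eq:rank} and the one-sided relative error it provides, which give the optimal exponent under spectral decay; the logarithm-free bit count; and the hard family of Appendix~C, which raises the lower bound by the local dimension and closes the gap.

\subsection{Organization}
Section~\ref{sec:pre} fixes the setting, Section~\ref{sec:main} presents the protocol and the theorems, and Section~\ref{sec:conclusion} concludes. Three supporting propositions are proved in Appendices A--C.

\section{Mathematical Prerequisites}\label{sec:pre}
\subsection{Notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. $\eig_j$ is the $j$th largest eigenvalue, and is zero if $j$ exceeds the dimension.
\item $K$ and $\kappa$ denote large and small positive absolute constants, which may change between occurrences. The constant $\kappa_\alpha$ may depend on $\alpha$. Constants with a numerical subscript are fixed.
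\item A random vector $\xi$ is \emph{$\bS$-sub-Gaussian} if $\E e^{\langle a,\xi\rangle}\le e^{a^T\bS a/2}$ for all $a$.
\end{itemize}

\subsection{Definitions}
Let $\cK$ be a measurable kernel with $\cK(x,x)\le1$ and separable RKHS $\cH$, and put $\Phi(x)=\cK(x,\cdot)$. Let $J:\cH\to L^2=L^2(\R^n,\mathbb{P}_x)$ be the inclusion, so that $J^*J=\E[\Phi(x)\otimes\Phi(x)]$. For integers $r\ge0$ and for $\lambda>0$, define
\[
T(r)=\sum_{j>r}\eig_j(J^*J),\qquad \mathcal{N}(\lambda)=\min_{r\ge0}\left\{r+\frac{T(r)}{\lambda}\right\}.
\]
Thus $T(r)$ is the minimum of $\E\dist(\Phi(x),V)^2$ over subspaces $V$ of dimension at most $r$. We write $\Pi_r$ for the projection onto a minimizing subspace. Since $T(0)\le1$, the effective dimension $\mathcal N(\lambda)$ is at most $1/\lambda$. Some results use the following condition.

\begin{assumption}[Spectral Decay of Order $\alpha\ge1$]\label{ass:decay}
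$T(r)\le(r+1)^{1-\alpha}$ for all $r\ge0$.
\end{assumption}

For $\alpha=1$, this holds for every bounded kernel and every distribution. The dimension and the risk associated with $s\ge1$ samples are
\[
d_s=s^{1/(\alpha+1)},\qquad \varepsilon_s=d_s/s=d_s^{-\alpha}.
\]

\subsection{Heterogeneously Distributed Data Setting}
The pairs $(x^i,y^i)\in\R^n\times\{0,1\}^C$, $i\le N$, are IID. We fix a class $c$ and write $f(x)=\mathbb{P}(y_c=1\mid x)$. Sample $i$ belongs to client $q^i\in\{1,\dots,Q\}$, where $Q\le N$. In the upper bounds, the owners may depend arbitrarily on the whole data set. In the lower bounds, the triples $(x^i,y^i,q^i)$ are IID.

\begin{definition}[One-Shot Protocol]\label{def:protocol}
All parties know $\cK$, $N$, $Q$ and the tuning parameters, and share randomness independent of the data and owners. Client $q$ sends a word $M_q$ of a binary prefix code, computed from its own samples and this randomness. From the messages and the randomness, the server builds an arbitrary function $h$. In a \emph{query-dependent} protocol, the messages may also depend on the fresh point $x\sim\mathbb{P}_x$ at which $h$ is evaluated. A protocol has \emph{cost} at most $B$ if $\E\sum_q|M_q|\le QB$ whenever Assumption~\ref{ass:decay} holds, whatever the law of the labels and owners.
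\end{definition}

\begin{remark}[Scope of the Bound \eqref{eq:source}]\label{rem:scope}
The proof of \eqref{eq:source} uses the identity $(J^*)^{-1}J^*f=f$. With the inverse defined in \cite{kumar}, the left side is the projection of $f$ onto the line through $\Phi_c$. The hypothesis $f\in\cH$ is therefore needed. For example, let $\Phi_c\equiv1$ and let $f$ be the indicator of a set of probability $1/2$. Then the estimator is constant, and its risk is at least $1/4$ for every $N$. We compare with \eqref{eq:source} in the case $f\in\cH$, and include an approximation term otherwise.
\end{remark}

\subsection{Concentration Inequalities}
We use four standard facts.
\begin{itemize}
\item[(F1)] For IID $X_i\in[0,1]$, we have $\sum_{i\le N}X_i\le2N\E X_1+t$ with probability at least $1-e^{-t}$. This follows from $\E e^{X_1}\le e^{2\E X_1}$.
\item[(F2)] \cite{kl} Let $\xi_1,\dots,\xi_D$ be IID centered Gaussian vectors with covariance $\bS$, where $\|\bS\|\le1$. If $t\ge1$ and $D\ge K(\tr\bS+t)$, then $\|D^{-1}\sum_l\xi_l\xi_l^T-\bS\|\le1/2$ with probability at least $1-e^{-t}$.
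\item[(F3)] \cite{tropp} Consider independent positive semidefinite $p\times p$ matrices of norm at most $\beta$ whose expectations sum to $\bI$. Their sum is $\succeq\bI/2$ with probability at least $1-pe^{-1/(8\beta)}$.
\item[(F4)] \cite[Chapter 4]{vershynin} The unit sphere of $\R^D$ has a subset of at most $9^D$ points such that, for every $D\times D$ matrix $\mathbf M$, $\|\mathbf M\|\le2\max a^T\mathbf Mb$ over $a,b$ in the subset. Hence, if $a^T\mathbf Mb$ is $s^2$-sub-Gaussian for all unit $a,b$, then $\|\mathbf M\|\le Ks\sqrt D$ with probability at least $1-e^{-D}$. The same bound holds for the norm of an $s^2\bI$-sub-Gaussian vector in $\R^D$.
\end{itemize}

\section{Operator-Theoretic Federated Learning at Optimal Communication}\label{sec:main}
The protocol has two parameters, $\lambda>0$ and an integer $D$. Put $\Lambda=N\lambda$. For a confidence level $\delta\in(0,1)$ and a sufficiently large absolute constant $K_0$, we require
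\begin{equation}\label{eq:conditions}
D\ge K_0\bigl(\mathcal N(\lambda)+\log(2N/\delta)\bigr),\qquad \Lambda\ge K_0\log(2D/\delta).
\end{equation}

\subsection{Step 1: Shared Random Features}
Fix an orthonormal basis $(e_j)$ of $\cH$ and shared independent standard Gaussian variables $\omega_{lj}$. Define
\[
\Omega g=D^{-1/2}\Bigl(\sum_j\omega_{lj}\langle g,e_j\rangle_{\cH}\Bigr)_{l=1}^D .
\]
For each fixed $g\in\cH$, the series converge almost surely, and $\Omega g$ is Gaussian with covariance $\|g\|_\cH^2\bI/D$. If $\cH$ is finite-dimensional, $\Omega$ is a Gaussian matrix. Put $\phi(x)=\Omega\Phi(x)$ if this vector is defined and has norm at most $2$, and $\phi(x)=0$ otherwise. Let $\bF\in\R^{N\times D}$ have rows $\phi(x^i)^T$, and let $\mathbf f=(f(x^i))_{i\le N}$.

\begin{proposition}[Approximation by Shared Features]\label{prop:features}
Let
\[
\mathcal A(\lambda)=\min_{g\in\cH}\bigl\{\|g-f\|_{L^2}^2+\lambda\|g\|_\cH^2\bigr\}.
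\]
Under \eqref{eq:conditions}, with probability at least $1-0.4\delta$, some $w\in\R^D$ satisfies
\begin{equation}\label{eq:approx}
\|\bF w-\mathbf f\|^2+\Lambda\|w\|^2\le KN\bigl(\mathcal A(\lambda)+\lambda\bigr).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{Step 2: Local Compression of the Sample Operator}
Client $q$ holds $N_q$ samples and forms
\[
\bG_q=\sum_{i:q^i=q}\phi(x^i)\phi(x^i)^T,\qquad b_q=\sum_{i:q^i=q}y_c^i\phi(x^i).
\]
The sums $\bG=\sum_q\bG_q=\bF^T\bF$ and $b=\sum_qb_q$ are the sample versions of $NJ^*J$ and $NJ^*f$ in the feature space. With an absolute constant $\kappa_0\in(0,1]$ fixed in Appendix B, put
\[
\tau=\kappa_0^2\Lambda/D,\qquad \gamma=\kappa_0\Lambda/\sqrt Q.
\]
The client chooses
\begin{equation}\label{eq:rank}
k_q=\min\{k\ge1:\ \eig_{k+1}(\bG_q)\le\tau k\}.
\end{equation}
It writes $\bG_q=\sum_jg_{qj}g_{qj}^T$ with orthogonal vectors satisfying $\|g_{qj}\|^2=\eig_j(\bG_q)$. It then draws independent uniform signs $\epsilon_{qlj}$ and forms
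\[
\xi_{ql}=\frac{1}{\sqrt{k_q}}\sum_{j>k_q}\epsilon_{qlj}\,g_{qj},\qquad
\widehat\bG_q=\sum_{j\le k_q}g_{qj}g_{qj}^T+\sum_{l\le k_q}\xi_{ql}\xi_{ql}^T.
\]
This matrix has rank at most $2k_q$, its mean over the signs is $\bG_q$, and $\tr\widehat\bG_q=\tr\bG_q\le4N_q$.

\subsection{Step 3: Quantization and Aggregation}
To send $z\in\R^D$ \emph{with step $s$}, the client takes a fresh shared vector $U$, uniform on $[-\frac12,\frac12]^D$, and sends the integer vector $\bar z$ nearest to $z/s+U$. The server forms $\tilde z=s(\bar z-U)$. For every $z$, the error $\tilde z-z$ is uniform on $[-\frac s2,\frac s2]^D$. We use a prefix code that spends at most $K\log(2+|a|)$ bits on the integer $a$. By concavity of the logarithm, sending $z$ takes at most
\begin{equation}\label{eq:bits}
KD\log\bigl(2+\|z\|/(s\sqrt D)\bigr)\quad\text{bits}.
\end{equation}

Client $q$ diagonalizes $\widehat\bG_q=\sum_lz_{ql}z_{ql}^T$, with at most $\min\{2k_q,D\}$ nonzero orthogonal vectors. Let $r_{ql}$ be the least integer $r\ge0$ with $\|z_{ql}\|^2\le4^r\gamma$. The message consists of
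\begin{enumerate}
\item the number of vectors and the integers $r_{ql}$;
\item each $z_{ql}$, with step $s_{ql}=2^{-r_{ql}}\sqrt{\gamma/D}$;
\item the vector $b_q$, with step $\sqrt{\Lambda/Q}$.
\end{enumerate}
The server computes
\[
\widetilde\bG=\sum_{q,l}\Bigl(\tilde z_{ql}\tilde z_{ql}^T-\frac{s_{ql}^2}{12}\bI\Bigr),\qquad \tilde b=\sum_q\tilde b_q.
\]

\begin{proposition}[One-Sided Relative Error of the Aggregate]\label{prop:sketch}
Let $\bA=\bG+\Lambda\bI$. Conditionally on the data, the owners and $\Omega$, with probability at least $1-4e^{-D}$,
\begin{equation}\label{eq:sketch}
\|\bA^{-1/2}(\widetilde\bG-\bG)\|\le\tfrac12\sqrt\Lambda,\qquad \|\tilde b-b\|\le K\sqrt{\Lambda D}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Step 4: Learning Solution and Its Risk}
The server computes $\hat w=(\widetilde\bG+\Lambda\bI)^{-1}\tilde b$, or $\hat w=0$ if the matrix is singular. Its output $h(x)$ is $\langle\hat w,\phi(x)\rangle$ clipped to $[0,1]$.

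\begin{theorem}[Risk of the Learning Solution]\label{thm:risk}
Assume \eqref{eq:conditions}. For every kernel with $\cK(x,x)\le1$, every distribution and every assignment of samples to clients, with probability at least $1-\delta$,
\[
\|h-f\|_{L^2}^2\le K\left(\min_{g\in\cH}\bigl\{\|g-f\|_{L^2}^2+\lambda\|g\|_\cH^2\bigr\}+\lambda+\frac DN\right).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:conditions}, both $e^{-D}$ and $(D+1)e^{-\Lambda/40}$ are at most $\delta/10$. The proof has three parts.

\medskip\noindent\textbf{Part 1: Label noise.}
Let $\eta=(y_c^i-f(x^i))_{i\le N}$. Condition on the inputs and $\Omega$, but not on the owners. The entries of $\eta$ are then independent, centered and bounded by one. Since $\|\bA^{-1/2}\bF^T\|\le1$, (F4) gives
\begin{equation}\label{eq:noise}
\|\bA^{-1/2}\bF^T\eta\|\le K\sqrt D
\end{equation}
with probability at least $1-\delta/10$.

\medskip\noindent\textbf{Part 2: Empirical and population norms.}
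Condition on $\Omega$ and put $\bar\phi=(\phi,f)\in\R^{D+1}$, so that $\|\bar\phi\|^2\le5$. Let $\mathbf M=N\E[\bar\phi\bar\phi^T]+\Lambda\bI$. Apply (F3), with $\beta=5/\Lambda$, to the matrices $\mathbf M^{-1/2}\bar\phi(x^i)\bar\phi(x^i)^T\mathbf M^{-1/2}$ together with $\Lambda\mathbf M^{-1}$ split into sufficiently many equal parts. With probability at least $1-\delta/10$,
\[
\mathbf M\preceq2\Bigl(\sum_i\bar\phi(x^i)\bar\phi(x^i)^T+\Lambda\bI\Bigr).
\]
Evaluate both sides at $(\hat w,-1)$. Since clipping can only reduce the error,
\begin{equation}\label{eq:transfer}
N\|h-f\|_{L^2}^2\le2\bigl(\|\bF\hat w-\mathbf f\|^2+\Lambda\|\hat w\|^2+\Lambda\bigr).
\end{equation}

\medskip\noindent\textbf{Part 3: Inversion.}
With probability at least $1-\delta$, \eqref{eq:approx} and \eqref{eq:sketch}--\eqref{eq:transfer} all hold. Let $\mathbf E=\widetilde\bG-\bG$. By \eqref{eq:sketch}, $\|\bA^{-1/2}\mathbf E\bA^{-1/2}\|\le1/2$, so $\bA+\mathbf E$ is invertible. For the vector $w$ of \eqref{eq:approx},
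\[
(\bA+\mathbf E)(\hat w-w)=(\tilde b-b)+\bF^T\eta+\bF^T(\mathbf f-\bF w)-\Lambda w-\mathbf Ew.
\]
Multiplying by $\bA^{-1/2}$ and using \eqref{eq:sketch} and \eqref{eq:noise}, we get
\[
\tfrac12\|\bA^{1/2}(\hat w-w)\|\le K\sqrt D+\|\mathbf f-\bF w\|+\tfrac32\sqrt\Lambda\,\|w\|.
\]
Moreover,
\[
\|\bF\hat w-\mathbf f\|^2+\Lambda\|\hat w\|^2\le2\|\bA^{1/2}(\hat w-w)\|^2+2\bigl(\|\bF w-\mathbf f\|^2+\Lambda\|w\|^2\bigr).
\]
The result follows from \eqref{eq:approx} and \eqref{eq:transfer}.
\end{proof}

\begin{remark}[Prediction Error and Several Classes]
For a fresh pair $(x,y)$, the mean of $|y_c-h(x)|^2$ equals $\E|y_c-f(x)|^2+\|h-f\|_{L^2}^2$. Theorem~\ref{thm:risk} therefore also extends the prediction and approximation error bounds of \cite[Theorems 3 and 4]{kumar}. The matrix $\widetilde\bG$ is common to all classes, so each further class costs one more vector per client.
\end{remark}

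\subsection{Step 5: Communication Cost and Rates}
\begin{proposition}[Message Length]\label{prop:length}
Assume \eqref{eq:conditions}. For every data set, the average number of bits per client is at most
\begin{equation}\label{eq:sure}
KD\left(1+\frac1{\sqrt Q}\Bigl(\sqrt{D/\lambda}+1/\lambda+\sqrt{N/(\lambda D)}\Bigr)\right).
\end{equation}
For every integer $r\ge0$, its expectation is at most
\begin{equation}\label{eq:expected}
KD\Bigl(r+1+\sqrt{D\,T(r)/(\lambda Q)}\Bigr)\log(2N).
\end{equation}
\end{proposition}
\begin{proof}
Let $t_q=\sum_{j>r}\eig_j(\bG_q)$. If $k_q\ge r+2$, minimality in \eqref{eq:rank} gives $\eig_{k_q}(\bG_q)>\tau(k_q-1)$, and hence $t_q\ge\tau(k_q-r-1)^2$. In every case, $k_q\le r+1+\sqrt{t_q/\tau}$. Therefore
\begin{equation}\label{eq:ranks}
\sum_qk_q\le Q(r+1)+\Bigl(\frac Q\tau\sum_qt_q\Bigr)^{1/2}.
\end{equation}
Also $\|z_{ql}\|/(s_{ql}\sqrt D)\le4^{r_{ql}}\le1+4\|z_{ql}\|^2/\gamma$ and $\|b_q\|\le2N_q$. By \eqref{eq:bits}, the total length, including the integers in item 1, is at most
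\begin{equation}\label{eq:total}
KD\sum_q\left(\sum_l\log\Bigl(2+\frac{\|z_{ql}\|^2}{\gamma}\Bigr)+\log\Bigl(2+N_q\sqrt{\frac{Q}{\Lambda D}}\Bigr)\right).
\end{equation}

For \eqref{eq:sure}, use $\log(2+a)\le1+a$, the bound $\sum_{q,l}\|z_{ql}\|^2\le4N$, and \eqref{eq:ranks} with $r=0$ and $\sum_qt_q\le4N$.

For \eqref{eq:expected}, every logarithm in \eqref{eq:total} is at most $K\log(2N)$, because $\Lambda\ge1$ and $Q\le N$. Let $V$ be the image under $\Omega$ of the range of $\Pi_r$. Then $\dim V\le r$, so almost surely
\[
\sum_qt_q\le\sum_i\dist(\phi(x^i),V)^2\le\sum_i\|\Omega(I-\Pi_r)\Phi(x^i)\|^2.
\]
The right side has mean $NT(r)$. Apply Jensen's inequality to \eqref{eq:ranks}.
\end{proof}

\begin{theorem}[Rates and Communication]\label{thm:rates}
Let $f\in\cH$ with $\|f\|_\cH\le R$, where $R\ge1$. In each case below, the parameters can be chosen so that the risk bound holds with probability at least $1-\delta$ for every assignment of samples to clients.
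\begin{enumerate}
\item[(a)] For every bounded kernel, if $\log(2N/\delta)\le\kappa\sqrt N/R$, then
\[
\|h-f\|_{L^2}^2\le\frac{KR}{\sqrt N},\qquad\text{and always}\qquad\frac1Q\sum_q|M_q|\le\frac{KR^2N}{\sqrt Q}.
\]
\item[(b)] Under Assumption~\ref{ass:decay}, if $\log(2N/\delta)\le\kappa d_N$, then $\|h-f\|_{L^2}^2\le KR^2\varepsilon_N$, and the cost is at most $Kd_Nd_{N/Q}\log(2N)$.
\item[(c)] For the kernel $\Phi_c(x)\Phi_c(x')$ and every $\delta$, each client sends at most two vectors, and
\[
\|h-f\|_{L^2}^2\le\frac{K\log(2N/\delta)}{N\|\Phi_c\|_{L^2}^2}.
\]
\end{enumerate}
The communication bounds do not use the hypothesis on $f$.
\end{theorem}
\begin{proof}
We have $\mathcal A(\lambda)\le\lambda\|f\|_\cH^2$. The following choices satisfy \eqref{eq:conditions} when $\kappa$ is small enough, and Theorem~\ref{thm:risk} gives the risk bounds.

(a) Take $\lambda=1/(R\sqrt N)$ and $D=\lceil2K_0R\sqrt N\rceil$, and recall that $\mathcal N(\lambda)\le1/\lambda$. Then \eqref{eq:sure} is at most $KR\sqrt N(1+R\sqrt{N/Q})\le KR^2N/\sqrt Q$.

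(b) Take $\lambda=\varepsilon_N$ and $D=\lceil3K_0d_N\rceil$. The choice $r=\lfloor d_N\rfloor$ shows that $\mathcal N(\lambda)\le2d_N$. In \eqref{eq:expected}, take $r=\lfloor d_{N/Q}\rfloor$. Then $DT(r)/(\lambda Q)\le K(N/Q)d_{N/Q}^{1-\alpha}=Kd_{N/Q}^2$.

(c) Here $\mathcal N(\lambda)\le1$, each $\bG_q$ has rank at most one, and $\|f\|_\cH\le1/\|\Phi_c\|_{L^2}$. Take $D=\lceil K_0(1+\log(2N/\delta))\rceil$ and $\Lambda=K_0\log(2D/\delta)$.
\end{proof}

\begin{remark}[Comparison with the Existing Bounds]
Part (c) is the usual parametric rate up to a logarithm. It improves \eqref{eq:source} in its dependence on both $N$ and $\|\Phi_c\|_{L^2}$, and the protocol does not need to know this norm. Part (a) keeps the rate of \eqref{eq:source} for kernels of any rank. Relative to sending Gram matrices or feature vectors, it saves a factor $\min\{\sqrt Q,\sqrt{N/Q}\}$, which reaches $N^{1/4}$.
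\end{remark}

\subsection{Step 6: Optimality of the Communication}
In this step, $\cK$ is the linear kernel on the unit ball of $\R^n$, with $n\ge2N+5$. The \emph{worst-case risk} $\mathcal R$ of a protocol is the supremum of $\E|h(x)-f(x)|^2$ over all laws of $(x,y,q)$ that satisfy Assumption~\ref{ass:decay} and $\|f\|_\cH\le1$. The expectation is over the data, the shared randomness and the query.

\begin{proposition}[Risk of an Arbitrary Protocol]\label{prop:lower}
Let $k=\lceil d_{N/Q}\rceil$, let $d$ be an integer with $\max\{k,4\}\le d\le\max\{N,4\}$, and let $m\ge8(k+1)^\alpha$. Every one-shot protocol of cost at most $B$ satisfies
\begin{equation}\label{eq:lower}
\mathcal R\ge\kappa_\alpha\min\left\{d^{-\alpha},\ \frac1m,\ \frac{d^2}{mQ(B+kde^{-m/2})}\right\}.
\end{equation}
For query-dependent protocols, the same holds with the last term replaced by $d/\bigl(mQ(1+B+kde^{-m/2})\bigr)$.
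\end{proposition}
\begin{proof}
See Appendix C.
\end{proof}

\begin{theorem}[Optimal Communication for the Centralized Rate]\label{thm:optimal}
Fix $\alpha\ge1$ and $A\ge A_0$, where $A_0$ is an absolute constant. Let $B^*$ be the infimum of the costs of one-shot protocols with $\mathcal R\le A\varepsilon_N$. There are $Q_0$ and $\kappa'>0$, depending only on $\alpha$ and $A$, such that for all $Q_0\le Q\le N$,
\[
\kappa'\,d_N\,d_{N/Q}\le B^*\le K\,d_N\,d_{N/Q}\log(2N).
\]
For $\alpha=1$, that is, without a spectral assumption, the logarithm is absent:
\[
\kappa'\frac{N}{\sqrt Q}\le B^*\le K\frac{N}{\sqrt Q}.
\]
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:rates} with $R=1$ and $\delta=1/N$, since the risk never exceeds one and $N\ge Q_0$ is large.

For the lower bound, take $d=\lceil\beta d_N\rceil$ and $m=L(k+1)^\alpha$, with constants $\beta\le1$ and $L\ge8$. Since $d_N=Q^{1/(\alpha+1)}d_{N/Q}$, we have $\max\{k,4\}\le d\le2\beta d_N$ for large $Q$. Also $L\le m\le3^\alpha L/\varepsilon_{N/Q}$ and $Qk\le2N$. Hence \eqref{eq:lower} gives
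\[
\frac{\mathcal R}{\varepsilon_N}\ge\kappa_\alpha\min\left\{(2\beta)^{-\alpha},\ \frac{\beta e^{L/2}}{4L},\ \frac{Q^{\alpha/(\alpha+1)}}{3^\alpha L},\ \frac{\beta^2d_Nd_{N/Q}}{2\cdot3^\alpha LB}\right\}.
\]
Choose $\beta$ small, then $L$ large, then $Q_0$ large, so that the first three terms exceed $A/\kappa_\alpha$. If $\mathcal R\le A\varepsilon_N$, the fourth term is at most $A/\kappa_\alpha$. This is the claimed bound on $B$.
\end{proof}

\begin{theorem}[Risk Below the Threshold]\label{thm:short}
Let $N/Q\ge\log^2N$. A one-shot protocol of cost at most $B\in[1,d_Nd_{N/Q}]$ satisfies
\[
\mathcal R\ge\kappa_\alpha\min\left\{\varepsilon_{N/Q},\ \varepsilon_N\bigl(d_Nd_{N/Q}/B\bigr)^{\alpha/(\alpha+2)}\right\}.
\]
A query-dependent protocol of cost at most $B\in[1,d_{N/Q}]$ satisfies
\[
\mathcal R\ge\kappa_\alpha\min\left\{\varepsilon_{N/Q},\ \varepsilon_N\bigl(d_{N/Q}/B\bigr)^{\alpha/(\alpha+1)}\right\}.
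\]
\end{theorem}
\begin{proof}
Let $p=2$ in the first case and $p=1$ in the second. Put $d_*=(NB/d_{N/Q})^{1/(\alpha+p)}$, so that $d_*\le d_N$. Apply Proposition~\ref{prop:lower} with $d=\max\{4,k,\lceil d_*\rceil\}$ and $m=8(k+1)^\alpha$.

Since $m/2\ge4\sqrt{N/Q}\ge4\log N$, we have $kde^{-m/2}\le K\le KB$. The last term of the minimum is therefore at least $\kappa_\alpha d_*^pd_{N/Q}/(NB)=\kappa_\alpha d_*^{-\alpha}$. The other two terms are at least $\kappa_\alpha\min\{\varepsilon_{N/Q},d_*^{-\alpha}\}$. Substituting $N=d_N^{\alpha+1}$ in $d_*$ gives the stated forms.
\end{proof}

\begin{remark}[Scalar Summaries]
The space folding protocol of \cite{kumar} sends one fixed-precision scalar per class, client and query. It is thus a query-dependent protocol of bounded cost. For $\alpha=1$, $Q=\lceil N^{1/3}\rceil$ and large $N$, Theorem~\ref{thm:short} gives $\mathcal R\ge\kappa N^{-1/3}/\sqrt B$. No choice of scores or aggregation rule can give such a protocol the rate $1/\sqrt N$ for all bounded kernels and all $Q$.
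\end{remark}

\section{Conclusion}\label{sec:conclusion}
The $\mathcal O(1/\sqrt N)$ guarantee of \cite{kumar} extends from a rank-one kernel to every bounded kernel, still in one shot and under arbitrary heterogeneity. Its cost is of order $N/\sqrt Q$ bits per client. Under spectral decay, the cost is $d_Nd_{N/Q}$ up to a logarithm. The lower bound already holds when all clients share the same posterior and have the same expected size.

Several questions remain open. A logarithmic gap is left for $\alpha>1$, and Theorem~\ref{thm:optimal} does not cover $Q<Q_0$. We do not prove that the bounds of Theorem~\ref{thm:short} are tight below the threshold. Finally, we count neither shared randomness nor computation, and we make no privacy claim.

\appendix
\section*{Appendix A. Proof of Proposition~\ref{prop:features}}
Let $t=\log(10/\delta)$, so that $\Lambda\ge t$. Let $g$ attain $\mathcal A(\lambda)$, and put $\mathbf g=(g(x^i))_i$. Let $\bK$ be the $N\times N$ kernel matrix, and let $\bF_0$ have rows $(\Omega\Phi(x^i))^T$. Each of the following four steps fails with probability at most $e^{-t}$.

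First, $\bF=\bF_0$. Indeed, $\mathbb P(\chi_D^2>4D)\le e^{-0.8D}$, and $Ne^{-0.8D}\le e^{-t}$ by \eqref{eq:conditions}.

Second, let $r$ attain $\mathcal N(\lambda)$, and put $\bS=\bK(\bK+\Lambda\bI)^{-1}$. By (F1),
\[
\tr\bS\le r+\frac1\Lambda\sum_{j>r}\eig_j(\bK)\le r+\frac1\Lambda\sum_i\|(I-\Pi_r)\Phi(x^i)\|_\cH^2\le2\mathcal N(\lambda)+1.
\]

Third, given the inputs, the columns of $\sqrt D(\bK+\Lambda\bI)^{-1/2}\bF_0$ are IID Gaussian with covariance $\bS$. By (F2) and the second step,
\[
\bF_0\bF_0^T+\Lambda\bI\succeq\tfrac12(\bK+\Lambda\bI).
\]

Fourth, since $|g-f|\le1+\|g\|_\cH$, (F1) gives
\[
\|\mathbf g-\mathbf f\|^2\le2N\|g-f\|_{L^2}^2+(1+\|g\|_\cH)^2\Lambda.
\]

Let $S:\cH\to\R^N$ be evaluation at the inputs, so that $\mathbf g=Sg$ and $\bK=SS^*$. When all four steps succeed,
\[
\min_w\bigl\{\|\bF w-\mathbf g\|^2+\Lambda\|w\|^2\bigr\}
=\Lambda\,\mathbf g^T(\bF\bF^T+\Lambda\bI)^{-1}\mathbf g
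\le2\Lambda\,\mathbf g^T(\bK+\Lambda\bI)^{-1}\mathbf g\le2\Lambda\|g\|_\cH^2.
\]
Together with $\|\bF w-\mathbf f\|^2\le2\|\bF w-\mathbf g\|^2+2\|\mathbf g-\mathbf f\|^2$, this proves \eqref{eq:approx}. \qed

\section*{Appendix B. Proof of Proposition~\ref{prop:sketch}}
In this appendix, $K$ does not depend on $\kappa_0$.

\paragraph{Part 1: An auxiliary bound.}
Let $\xi_l\in\R^D$ be independent and $\bS_l$-sub-Gaussian, with $\bS_l\preceq\beta\bI$, and let $\bW$ be symmetric. We claim that, with probability at least $1-e^{-D}$,
\begin{equation}\label{eq:aux}
\Bigl\|\bW\sum_l\bigl(\xi_l\xi_l^T-\E\xi_l\xi_l^T\bigr)\Bigr\|
\le K\left(\sqrt{D\beta}\,\Bigl\|\sum_l\bW\bS_l\bW\Bigr\|^{1/2}+D\beta\|\bW\|\right).
\end{equation}
Fix unit vectors $a,b$. The centered product of $\langle\bW a,\xi_l\rangle$ and $\langle b,\xi_l\rangle$ has sub-exponential norm at most $K\nu_l$, where $\nu_l^2=\beta\,a^T\bW\bS_l\bW a$. By Bernstein's inequality \cite[Lemma 2.7.7 and Theorem 2.8.1]{vershynin}, the sum of these centered products is at most
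\[
K\Bigl(\sqrt{D\textstyle\sum_l\nu_l^2}+D\max_l\nu_l\Bigr)
\]
in absolute value, with probability at least $1-2e^{-7D}$. A union bound over the $81^D$ pairs in (F4) proves \eqref{eq:aux}.

\paragraph{Part 2: Compression error.}
The vector $\xi_{ql}$ is $\bS_q$-sub-Gaussian with $\bS_q=k_q^{-1}\sum_{j>k_q}g_{qj}g_{qj}^T$. By \eqref{eq:rank}, $\bS_q\preceq\tau\bI$. Moreover, $\sum_qk_q\bS_q\preceq\bA$. Applying \eqref{eq:aux} with $\bW=\bA^{-1/2}$ gives
\[
\Bigl\|\bA^{-1/2}\Bigl(\sum_q\widehat\bG_q-\bG\Bigr)\Bigr\|\le K\bigl(\sqrt{D\tau}+D\tau/\sqrt\Lambda\bigr)\le K\kappa_0\sqrt\Lambda.
\]

\paragraph{Part 3: Quantization error.}
Condition also on the signs. The errors $\eta_{ql}=\tilde z_{ql}-z_{ql}$ are independent and $s_{ql}^2\bI$-sub-Gaussian, with covariance $s_{ql}^2\bI/12$. Thus
\[
\widetilde\bG-\sum_q\widehat\bG_q=\mathbf M+\mathbf M^T+\sum_{q,l}\bigl(\eta_{ql}\eta_{ql}^T-\E\eta_{ql}\eta_{ql}^T\bigr),\qquad \mathbf M=\sum_{q,l}z_{ql}\eta_{ql}^T.
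\]
The vectors of one client are orthogonal, and $s_{ql}^2\|z_{ql}\|^2\le\gamma^2/D$. For unit $a,b$, the variable $a^T\mathbf Mb$ is therefore sub-Gaussian with parameter
\[
\sum_{q,l}s_{ql}^2\langle a,z_{ql}\rangle^2\le Q\gamma^2/D.
\]
By (F4), $\|\mathbf M\|\le K\gamma\sqrt Q$. Next, $s_{ql}^2\le\gamma/D$, and there are at most $QD$ vectors. Hence \eqref{eq:aux} with $\bW=\bI$ bounds the last sum by $K\gamma\sqrt Q$ as well. Since $\gamma\sqrt Q=\kappa_0\Lambda$ and $\|\bA^{-1/2}\|\le\Lambda^{-1/2}$, we obtain, together with Part 2,
\[
\|\bA^{-1/2}(\widetilde\bG-\bG)\|\le K\kappa_0\sqrt\Lambda.
\]
We fix $\kappa_0$ so that $K\kappa_0\le1/2$.

Finally, $\tilde b-b$ is $\Lambda\bI$-sub-Gaussian, so (F4) gives the second bound in \eqref{eq:sketch}. We have excluded four events, each of probability at most $e^{-D}$. \qed

\section*{Appendix C. Proof of Proposition~\ref{prop:lower}}
Each client will own $k$ input points. The posterior at the $j$th point is a common offset $\theta_j$ plus a linear term in an unknown direction $u$. We correlate the points with the offsets so that the data of one client are independent of $u$. The combination of a client's points that is informative about $u$ then depends on the offsets, and the client cannot anticipate it.

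\paragraph{Part 1: The hard family.}
Put
\[
a_1^2=\tfrac14(k+1)^{1-\alpha},\qquad a_2^2=\tfrac14(k+d+1)^{1-\alpha},\qquad\rho=a_2/4.
\]
Let $p$ be the $\mathrm{Beta}(m,m)$ density, extended by zero to $\R$. Let $\nu$ be the uniform probability on the unit sphere of $\R^d$. The density
\[
\bar p(\vartheta)=\int p(\vartheta+\rho\langle u,v\rangle)\,d\nu(v)
\]
does not depend on the unit vector $u$. Draw $u\sim\nu$ and $\theta_1,\dots,\theta_k\sim\bar p$ independently. Given these, draw $v_{qj}$, for $q\le Q$ and $j\le k$, independently with $\nu$-density $p(\theta_j+\rho\langle u,v\rangle)/\bar p(\theta_j)$. Define
\[
t_{qj}=\langle u,v_{qj}\rangle,\qquad v_{qj}^\perp=v_{qj}-t_{qj}u,\qquad\zeta_{qj}=\theta_j+\rho t_{qj}\in(0,1),
\]
and let $x_{qj}=(2^{-1/2},a_1e_j,a_2v_{qj})\in\R^{1+k+d}\subseteq\R^n$, where $e_j$ is the $j$th standard basis vector of $\R^k$. To generate a sample, choose $(q,j)$ uniformly, set $x=x_{qj}$, draw $y_c\sim\mathrm{Bernoulli}(\zeta_{qj})$, and give the sample to client $q$. The other coordinates of $y$ are fixed functions of $y_c$.

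Given $u$, the pair $(\theta_j,v_{qj})$ has density $p(\theta_j+\rho\langle u,v_{qj}\rangle)$. A change of variables gives the key property:
\begin{equation}\label{eq:key}
\text{for each $q$, given $u$, all $\zeta_{qj}$ and $v_{qj}$, $j\le k$, are independent, with laws $p$ and $\nu$.}
\end{equation}

Assumption~\ref{ass:decay} holds for every realization. Indeed, $\|x_{qj}\|\le1$, and coordinate subspaces give $T(r)\le a_1^2+a_2^2$ for $1\le r\le k$, $T(r)\le a_2^2$ for $k<r\le k+d$, and $T(r)=0$ beyond. Hence $\E\sum_q|M_q|\le QB$.

The posterior is $f(x)=\langle w,x\rangle$, with
\[
w=\Bigl(2^{-1/2},\ \bigl((\theta_j-\tfrac12)/a_1\bigr)_{j\le k},\ u/4\Bigr).
\]
By \eqref{eq:key},
\[
\E\sum_j\frac{(\theta_j-1/2)^2}{a_1^2}\le\frac{k}{a_1^2}\Bigl(\frac1{8m}+\frac{\rho^2}d\Bigr)\le\frac18.
\]
Let $\mathcal G$ be the event that this sum is at most $1/4$. It depends only on $\theta$, has probability at least $1/2$, and implies $\|w\|\le1$.

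The query is $x_{q_0j_0}$, with $(q_0,j_0)$ uniform. Write $v_0,t_0,\zeta_0$ for the variables attached to it, and $\hat h$ for the prediction, which we may assume lies in $[0,1]$. Then
\begin{equation}\label{eq:bayes}
\mathcal R\ge\E\bigl[\mathbf 1_{\mathcal G}(\hat h-\zeta_0)^2\bigr].
\end{equation}

\paragraph{Part 2: What one client knows.}
Let $\Xi$ collect the shared randomness, the index pairs of all $N$ samples, and $(q_0,j_0)$. Let $O_q$ consist of $v_{q1},\dots,v_{qk}$ and all labels of client $q$. Then $M_q$ is a function of $(\Xi,O_q)$, or of $(\Xi,O_q,v_0)$ in the query-dependent case.

Let $N_{qj}$ be the number of samples with index pair $(q,j)$, and let $Y_{qj}$ be the number of these with $y_c=1$. Put
\[
\ell_{qj}(z)=p(z)z^{Y_{qj}}(1-z)^{N_{qj}-Y_{qj}},\qquad s_{qj}=\frac{\ell_{qj}'(\zeta_{qj})}{\ell_{qj}(\zeta_{qj})},\qquad S_q=\sum_js_{qj}v_{qj}^\perp.
\]
Each $\ell_{qj}$ is continuously differentiable on $\R$, and its derivative vanishes wherever it does.

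By \eqref{eq:key}, given $(\Xi,u,O_q)$, the $\zeta_{qj}$ are independent with laws $\mathrm{Beta}(m+Y_{qj},m+N_{qj}-Y_{qj})$. The logarithmic derivative of a $\mathrm{Beta}(a,b)$ density with $a,b>2$ has mean zero and variance
\[
(a+b-1)(a+b-2)\Bigl(\frac1{a-2}+\frac1{b-2}\Bigr).
\]
Consequently,
\begin{equation}\label{eq:centered}
\text{given $(\Xi,u,O_q)$, the $s_{qj}$, $j\le k$, are independent and centered,}
\end{equation}
with variances $\sigma_{qj}^2\le3(2m+N_{qj})^2/m$. Variables with different indices $j$ are independent given $(\Xi,u)$. So for $q\ne q_0$, the same statement holds for the indices $j\ne j_0$ after conditioning on $v_0$ as well.

Considering $N_{qj}\le m$ and $N_{qj}>m$ separately, and using that $N_{qj}$ is binomial with mean $N/(Qk)\le k^\alpha\le m/8$, we obtain
\begin{equation}\label{eq:variance}
\sigma_{qj}^2\le27m\bigl(1+e^{N_{qj}-m}\bigr),\qquad\E e^{N_{qj}-m}\le e^{-m/2}.
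\end{equation}

\paragraph{Part 3: Integration by parts.}
Linear functions are eigenfunctions of the spherical Laplacian, with eigenvalue $-(d-1)$. Hence every $C^1$ function $F$ on the sphere satisfies
\[
\int\langle v_0,\nabla F(u)\rangle\,d\nu(u)=(d-1)\int\langle v_0,u\rangle F(u)\,d\nu(u),
\]
where $\nabla$ is the spherical gradient. Fix $(\Xi,\theta,O_1,\dots,O_Q)$, which fixes $\hat h$, and take
\[
F(u)=(\hat h-\zeta_0)\prod_{q,j}\ell_{qj}(\zeta_{qj}).
\]
Here $\nabla\zeta_{qj}=\rho v_{qj}^\perp$. Multiply the identity by $\mathbf 1_{\mathcal G}\prod_j\bar p(\theta_j)^{1-Q}$ and integrate over the fixed variables. All terms are integrable by \eqref{eq:variance}, and we get
\begin{equation}\label{eq:parts}
\rho\,\E\bigl[\mathbf 1_{\mathcal G}(1-t_0^2)\bigr]
=\E\Bigl[\mathbf 1_{\mathcal G}(\hat h-\zeta_0)\Bigl(\rho\sum_q\langle v_0,S_q\rangle-(d-1)t_0\Bigr)\Bigr].
\end{equation}
Since $\E t_0^2=1/d$, the left side is at least $\rho/4$.

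Let $\cF_0=\sigma(\Xi,\theta,u,O_{q_0})$. Given $\cF_0$, the pairs $(O_q,M_q)$ with $q\ne q_0$ are independent. Each of the corresponding $S_q$ is centered, by the symmetry $v_{qj}^\perp\mapsto-v_{qj}^\perp$. The factor $\mathbf 1_{\mathcal G}(\hat h-\zeta_0)$ is determined by $\cF_0$ and the messages. In \eqref{eq:parts}, we may therefore replace $S_q$, for $q\ne q_0$, by
\[
\bar S_q=\E[S_q\mid\cF_0,M_q].
\]
These vectors are again independent and centered given $\cF_0$. The Cauchy--Schwarz inequality and \eqref{eq:bayes} give
\begin{equation}\label{eq:vantrees}
\frac{\rho^2}{16}\le3\mathcal R\Bigl(d+\rho^2\,\E\langle v_0,S_{q_0}\rangle^2+\rho^2\mathcal I\Bigr),\qquad
\mathcal I=\E\sum_{q\ne q_0}\langle v_0,\bar S_q\rangle^2.
\end{equation}
For the owner of the query, \eqref{eq:key}, \eqref{eq:centered} and \eqref{eq:variance} yield
\begin{equation}\label{eq:owner}
\E\langle v_0,S_{q_0}\rangle^2=\E\sum_j\sigma_{q_0j}^2\langle v_0,v_{q_0j}^\perp\rangle^2\le54m\Bigl(1+\frac{k-1}{d-1}\Bigr)\le108m.
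\end{equation}

\paragraph{Part 4: The information in a message.}
For $q\ne q_0$, let $\cF_q$ be generated by $\cF_0$, the numbers $t_{q1},\dots,t_{qk}$ and the labels of client $q$. Given $\cF_q$, the $s_{qj}$ are fixed. The $v_{qj}^\perp$ are independent and uniform on spheres of radii $(1-t_{qj}^2)^{1/2}$ in $u^\perp$. Put
\[
A_{qj}=\E[v_{qj}^\perp\mid\cF_q,M_q].
\]
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\mathcal I\le\E\sum_{q\ne q_0}\Bigl(\sum_js_{qj}\langle v_0,A_{qj}\rangle\Bigr)^2.
\end{equation}
The vector $A_{qj}$ is an average over the part of this product of spheres on which the observed message is sent. Neither the spheres nor the message rule involve $\theta$. Thus $A_{qj}$ is a function of $(\Xi,u,O_q)$, or of $(\Xi,u,O_q,v_0)$ in the query-dependent case.

Given $\cF_q$, the vector $X=(v_{qj}^\perp)_{j\le k}$ is $(d-1)^{-1}\bI$-sub-Gaussian. Consider a message of conditional probability $\pi>0$, and let $\bar X$ be the conditional mean of $X$ given that message. Jensen's inequality gives $\pi e^{\langle a,\bar X\rangle}\le e^{\|a\|^2/(2(d-1))}$. Taking $a=(d-1)\bar X$ shows that
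\[
\|\bar X\|^2\le\frac{2\log(1/\pi)}{d-1}.
\]
The entropy of a prefix-coded message is at most its expected length. Therefore
\[
\E\sum_{q\ne q_0}\sum_j\|A_{qj}\|^2\le\frac{2QB}{d-1}.
\]
With \eqref{eq:variance} and $\|A_{qj}\|\le1$, this gives
\begin{equation}\label{eq:information}
\mathcal J:=\E\sum_{q\ne q_0}\sum_j\sigma_{qj}^2\|A_{qj}\|^2\le\frac{KmQ}{d}\bigl(B+kde^{-m/2}\bigr).
\end{equation}

\paragraph{Part 5: Conclusion.}
Suppose first that the messages do not depend on the query. Given $(\Xi,\theta,u,O_q)$ with $q\ne q_0$, the vector $\sum_js_{qj}A_{qj}\in u^\perp$ is fixed. The component of $v_0$ in $u^\perp$ is rotation invariant and has norm at most one. By \eqref{eq:jensen} and then \eqref{eq:centered},
\[
\mathcal I\le\frac1{d-1}\,\E\sum_{q\ne q_0}\Bigl\|\sum_js_{qj}A_{qj}\Bigr\|^2=\frac{\mathcal J}{d-1}.
\]

In the query-dependent case, separate the index $j_0$ in \eqref{eq:jensen}. By the extension of \eqref{eq:centered} in Part 2, the sums over $j\ne j_0$ have total second moment at most $\mathcal J$. By Jensen's inequality, rotation invariance given $\cF_q$, and \eqref{eq:variance}, the terms with $j=j_0$ have total second moment at most
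\[
\E\sum_{q\ne q_0}s_{qj_0}^2\langle v_0,v_{qj_0}^\perp\rangle^2\le\frac{54mQ}{d-1}.
\]
Hence $\mathcal I\le2\mathcal J+108mQ/(d-1)$.

In both cases, \eqref{eq:vantrees} and \eqref{eq:owner} give
\[
\mathcal R\ge\kappa\min\{\rho^2/d,\ 1/m,\ 1/\mathcal I\}.
\]
Since $\rho^2/d\ge3^{1-\alpha}d^{-\alpha}/64$, the proposition follows from \eqref{eq:information}. \qed

\end{document}
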